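# Sharp Limits of Memoryless, Controller-Independent Parameter Estimation under Two-Sided Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized estimation laws of Boveiri, Mohajerin Esfahani and Khosravi guarantee $\|x(t)\|^{2/r}\in\mathcal L_1$ for $r$ up to the vanishing degree $vd$ of the regressor. They do so with every certainty-equivalence controller of a given control Lyapunov function (CLF). We ask whether another law can do more under the same requirement. We consider fully actuated systems with at least two states, unrestricted parameters and a parameter-independent CLF. We assume that the uncertainty is *two-sided*: every parameter error is destabilizing somewhere on each level set of the CLF.

We prove that $vd$ is the exact limit for memoryless laws that are locally bounded, and locally Lipschitz away from the origin. If $vd<\infty$, each such law has, under some admissible controller, a trajectory with $\|x\|^{2/r}\notin\mathcal L_1$ for all $r>vd$. We also prove a converse to Lyapunov-based design. With two or more parameters, every memoryless law that is $C^1$ away from the origin and works for all controllers and decay rates is mirror descent normalized by a function of the CLF. Finally, under a rest-state condition and bounds on two derivatives, a law with $q$ internal states admits no uniform integral bound for $r>2q\cdot vd$.

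## 1. Introduction

Without persistent excitation, a Lyapunov-based adaptive design typically certifies only that the state tends to zero and is square integrable [2]. Boveiri, Mohajerin Esfahani and Khosravi [1] strengthened this by multiplying the gradient update by $V^{1/r-1}$, where $V$ is a CLF. Their law gives $\|x\|^{2/r}\in\mathcal L_1$. It uses only the CLF and the regressor, and it works with every control signal that satisfies the certainty-equivalence inequality.

The exponent $r$ is restricted by the vanishing degree $vd$, beyond which the update is unbounded near the origin. For an unknown constant disturbance, $vd=2$. This leaves two questions. Is the restriction a feature of one formula, or does it bind other laws too? And which other laws work with every controller?

**Related works.** Three lines of research are relevant.

(i) **Constructing estimation laws.** Besides the normalization of [1], one may replace the quadratic parameter error by a Bregman divergence. This gives the natural-gradient and mirror-descent laws of [3, 4]; see [5] for discrete time. These results give sufficient conditions for stability.

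(ii) **Negative results in adaptive control.** Jenkins et al. [6] exhibit slow convergence in model reference adaptive control, and Townley [7] constructs an adaptive stabilizer whose limit estimate is generically destabilizing. Both concern specified laws. Bounds covering all controllers are available in other settings, such as discrete-time systems with disturbances [8, 9]. To our knowledge, no lower bound in terms of the vanishing degree has been published.

(iii) **Converse theorems.** The closest results in spirit show that stability against every passive environment requires passivity [10, 11]. They concern classes of linear input-output maps. Our laws are nonlinear, and we start from boundedness and convergence of individual trajectories.

Our proofs borrow three ideas: infinite-time relaxation [12], the degree argument for dissipative flows [13], and Carathéodory's derivation of entropy from the inaccessibility of states [14].

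**Contributions.** We treat fully actuated systems with $n\ge2$ states, a parameter-independent CLF and $\theta\in\mathbb R^p$. All lower bounds are worst case over admissible controllers.

(i) **The vanishing degree is a sharp barrier.** Suppose the uncertainty is two-sided near the origin. Then no locally bounded, controller-independent law $\dot{\hat\theta}=g(x,\hat\theta)$, locally Lipschitz for $x\neq0$, guarantees an exponent above $vd$ (Theorem 3). This holds for each such system. We assume neither a Lyapunov certificate nor linearity in the regressor; linearity is a consequence (Theorem 2).

(ii) **Classification of memoryless laws.** Suppose $p\ge2$ and the uncertainty is two-sided on every level set. If a law is $C^1$ for $x\ne0$ and works at every decay rate, then the normalization of [1] and the mirror map of [3, 4] are its only design freedoms (Theorem 4).

(iii) **Higher-order laws.** Under a rest-state condition and bounds on two derivatives, a uniform guarantee with exponent $r$ needs at least $r/(2\,vd)$ internal states (Theorem 5).

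**Structure of the paper.** Section 2 studies a planar example. Sections 3 and 4 state the results for memoryless and higher-order laws. Section 5 contains the proofs, Section 6 gives examples, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{conv}$ for the convex hull. Gradients are columns. The letter $a$ denotes a value of the estimate $\hat\theta$. Piecewise continuous functions have one-sided limits and finitely many jumps on compact intervals.

## 2. A Motivating Example and Preliminary Result

Consider
$$\dot x=\theta+u,\qquad x,\theta,u\in\mathbb R^2,\qquad V(x)=\tfrac12\|x\|^2. \tag{1}$$
This system has $vd=2$.

### 2.1. The normalized law at the vanishing degree

For $r=2$ and a suitable gain, the law of [1] is $\dot{\hat\theta}=x/\|x\|$. It guarantees $\|x\|\in\mathcal L_1$. No smaller power need be integrable, even under a continuous time-invariant controller.

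**Proposition 1 (A slow trajectory).** *There is a continuous feedback $u=\kappa(x,\hat\theta)$ with $x^\top(\hat\theta+u)=-2V(x)$ for which the following holds. For every $\theta$, system (1) with $\dot{\hat\theta}=x/\|x\|$ has a solution on some interval $[t_0,\infty)$ with $\|x(t)\|=1/(t\log^2t)$.*

The proof is given in Section 5.1.

### 2.2. Trying a different law

One might look for a better law by normalizing differently, for instance coordinate by coordinate. Consider $\dot{\hat\theta}_i=\tanh x_i$. The points $(4,3)$, $(-5,0)$ and $(0,-5)$ lie on one level set of $V$. Give them weights proportional to $\tanh5$, $\tanh4$ and $\tanh3$. The average update is then zero, while the average state is proportional to
$$(4\tanh5-5\tanh4,\ \ 3\tanh5-5\tanh3)\ne0 .$$

A certainty-equivalence controller may move freely along a level set. If it cycles rapidly through these points, the estimate stalls, while a large parameter error along the average state keeps $V$ from decreasing. This law therefore loses convergence altogether. Step 1 of Section 5.3 makes the argument rigorous.

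## 3. The Vanishing-Degree Barrier and the Form of Memoryless Laws

Let $n\ge2$. Let $V$ be smooth, with $c_1\|x\|^2\le V(x)\le c_2\|x\|^2$ for some $c_1,c_2>0$, and with $\nabla V(x)\neq0$ for $x\ne0$. Let $\Delta:\mathbb R^n\to\mathbb R^{p\times n}$ be continuous, and $C^1$ away from the origin. We consider
$$\dot x=\Delta(x)^\top\theta+u,\qquad \theta\in\mathbb R^p. \tag{2}$$
A control is *admissible at rate* $\lambda>0$ if
$$\nabla V(x)^\top\big(\Delta(x)^\top\hat\theta+u\big)\le-\lambda V(x). \tag{3}$$

Any plant $\dot x=f+\Delta^\top\theta+Bu$ with invertible $B$ reduces to (2). Moreover, a law that is claimed to work for all $f$ and $B$, as in [1], must work for (2).

Put $\phi(x)=\Delta(x)\nabla V(x)$. Since $V$ does not depend on the parameter, the normalized law of [1] is
$$\dot{\hat\theta}=V(x)^{1/r-1}\,\Gamma\phi(x),\qquad\Gamma=\Gamma^\top>0, \tag{4}$$
and the vanishing degree is
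$$vd=\sup\Big\{r>0:\ \limsup_{x\to0}V(x)^{1/r-1}\|\phi(x)\|<\infty\Big\}.$$
Using an upper limit instead of the limit in [1, Definition 2] does not change the supremum.

**Definition 1 (Laws and motions).** A *memoryless law* is a map $g:\mathbb R^n\times\mathbb R^p\to\mathbb R^p$ that is locally Lipschitz on $\{x\ne0\}$ and has $g(0,\cdot)=0$. A *$(\theta,\lambda)$-motion* is a locally absolutely continuous pair $(x,\hat\theta)$ on $[0,T)$, $T\le\infty$, such that almost everywhere
$$\dot{\hat\theta}=g(x,\hat\theta),\qquad \tfrac{d}{dt}V(x)\le-\lambda V(x)+\phi(x)^\top(\theta-\hat\theta). \tag{5}$$

Motions are exactly the closed-loop solutions of (2) under control signals satisfying (3).

**Definition 2 (Controller independence).** A law is *controller-independent at rate $\lambda$* if, for every $\theta$, each $(\theta,\lambda)$-motion is bounded and has $x(t)\to0$ when $T=\infty$. It is *uniformly controller-independent* if this holds at every rate and, for each $\theta$, all motions starting in a given bounded set obey a common bound that does not depend on $\lambda$.

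**Definition 3 (Two-sided level).** A level $v>0$ is *two-sided* if for each nonzero $e\in\mathbb R^p$ there is a point $x$ of $S_v:=\{V=v\}$ with $e^\top\phi(x)>0$.

This excludes directions in which a wrong estimate acts purely as stabilizing gain. For example, all small levels are two-sided when $\Delta(0)$ has rank $p$ (Section 6).

**Theorem 2 (Linearity on level sets).** *Let the memoryless law $g$ be controller-independent at some rate, and let $v$ be two-sided. Then for each $a\in\mathbb R^p$ there is an invertible matrix $M(v,a)$ such that*
$$g(x,a)=M(v,a)\phi(x)\qquad\text{for all }x\in S_v .$$

The proof is given in Section 5.3. It leads to our main lower bound.

**Theorem 3 (Vanishing-degree barrier).** *Suppose $vd<\infty$ and all sufficiently small levels are two-sided. Let the memoryless law $g$ be locally bounded on $\mathbb R^n\times\mathbb R^p$ and controller-independent at rate $\lambda$. Fix any $\theta$ and any neighborhood of $(0,\theta)$.*

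*Then there is a time-invariant feedback $u=\kappa(x,\hat\theta)$, admissible at rate $\lambda$ and locally Lipschitz on $\{x\ne0\}$, with a closed-loop solution that stays in this neighborhood and satisfies*
$$\int_0^\infty\|x(t)\|^{2/r}\,dt=\infty\qquad\text{for every }r>vd .$$

The proof is given in Section 5.4.

**Remark 1 (Sharpness and scope).** For $1\le r<vd$, the law (4) is continuous and attains the exponent $r$. Hence $vd$ is exactly the supremum of the exponents that the laws in Theorem 3 can guarantee. This remains so when the designer knows $\lambda$ and starts from an arbitrarily good estimate. The feedback in the theorem depends on $g$ and $\theta$. Unlike the one in Proposition 1, it need not be bounded near $x=0$.

The law (4) also works without knowledge of $\lambda$. This further property determines the form of a law. For a function $\Psi$, define the Bregman divergence
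$$D_\theta(a)=\Psi(\theta)-\Psi(a)-\nabla\Psi(a)^\top(\theta-a).$$

**Theorem 4 (Classification).** *Suppose $p\ge2$ and all levels are two-sided. Let $g$ be a memoryless law that is $C^1$ on $\{x\neq0\}$.*

1. *If $g$ is controller-independent at every rate, then*
$$g(x,a)=\psi\big(V(x)\big)\,[\nabla^2\Psi(a)]^{-1}\phi(x),\qquad x\neq0, \tag{6}$$
*for a positive $C^1$ function $\psi$ on $(0,\infty)$ and a $C^3$ function $\Psi$ with $\nabla^2\Psi>0$.*

2. *The law $g$ is uniformly controller-independent if and only if it has this form and*
$$\int_0^1\psi<\infty,\qquad\int_1^\infty\psi=\infty,\qquad\lim_{\|a\|\to\infty}D_\theta(a)=\infty\ \text{ for every }\theta. \tag{7}$$
*In that case $V\psi(V)$ is integrable along every motion.*

The proof is given in Section 5.5. The sufficiency in part 2 needs neither $p\ge2$ nor two-sidedness.

**Remark 2 (Normalization is the only choice).** If the update does not depend on the current estimate, (6) reduces to $g=\psi(V)\Gamma\phi$ with $\Gamma=\Gamma^\top>0$. Under the hypotheses of part 1, both the symmetry of the gain and the use of $V$ as the normalizing signal are therefore necessary.

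## 4. Higher-Order Estimation Laws

We now allow $q$ internal states:
$$\dot\eta=G(x,\eta),\qquad\hat\theta=h(\eta),\qquad\eta\in\mathbb R^q. \tag{8}$$
Here $h$ is locally Lipschitz and $G$ is locally Lipschitz on $\{x\ne0\}$. Motions are defined as before. Put
$$\mathcal C(v,\eta)=\operatorname{conv}\{(\phi(x),G(x,\eta)):x\in S_v\}.$$

We call $\eta_*$ a *rest state* if $(0,0)\in\mathcal C(v,\eta_*)$ for all small $v$. When small levels are two-sided, this holds whenever $G(\cdot,\eta_*)$ is a linear function of $\phi$ on each level set. In the momentum law of [1, Theorem 5], for example, it holds wherever the two parameter vectors coincide.

**Theorem 5 (A limit for laws with $q$ states).** *Suppose $vd<\infty$ and (8) has a rest state $\eta_*$. Suppose that $G$ and its first two derivatives in $\eta$ exist and are bounded for $(x,\eta)$ near $(0,\eta_*)$ with $x\ne0$. Let $\lambda>0$ and $r>2q\cdot vd$.*

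*Then there are a parameter $\theta$ and $(\theta,\lambda)$-motions $(x_j,\eta_j)$ on intervals $[0,T_j)$ such that*
$$\sup_{t<T_j}\big(\|x_j(t)\|+\|\eta_j(t)-\eta_*\|\big)\to0,\qquad\int_0^{T_j}\|x_j(t)\|^{2/r}\,dt\to\infty .$$

The proof is given in Section 5.6.

**Remark 3 (Comparison with Theorem 3).** Theorem 5 excludes integral bounds that are uniform over admissible controls and bounded sets of initial data. The Lyapunov arguments of [1] give bounds of this kind. Unlike Theorem 3, it does not produce a single non-integrable trajectory. We do not claim that the factor $2q$ is optimal.

## 5. Technical Proofs

### 5.1. Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$. For $t\ge t_0$, with $t_0$ large, set
$$\varrho=\frac1{t\log^2t},\qquad\alpha=\dot\varrho+\varrho,\qquad\beta=\Big(\frac2{\log t}-2\varrho-\alpha^2\Big)^{1/2},\qquad\dot\vartheta=\frac{1+\dot\alpha}{\beta}.$$
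Let $x=\varrho e^{i\vartheta}$ and $\theta-\hat\theta=(\alpha+i\beta)e^{i\vartheta}$.

Differentiating $\beta^2$ gives $\beta\dot\beta=-\alpha(1+\dot\alpha)$, so $\dot\beta+\alpha\dot\vartheta=0$. Also $\dot\alpha-\beta\dot\vartheta=-1$. Hence $\dot{\hat\theta}=e^{i\vartheta}=x/\|x\|$.

Since $\varrho$ is decreasing, the formula $c(\varrho(t))=\varrho\dot\vartheta-\beta$ defines a function $c$, which we extend by a constant above $\varrho(t_0)$. As $\beta\sim(2/\log t)^{1/2}$, we have $c(0+)=0$. The feedback
$$u=-\hat\theta-x+i\,c(\|x\|)\,x/\|x\|$$
is therefore continuous, and it satisfies $x^\top(\hat\theta+u)=-2V$. Finally, $\theta+u=(\dot\varrho+i\varrho\dot\vartheta)e^{i\vartheta}=\dot x$. ∎

### 5.2. A relaxation lemma

We work with (8), which includes memoryless laws. A *relaxed $(\theta,\lambda)$-motion* on $[0,T)$ is a continuous, piecewise $C^1$ curve $(\bar v,\bar\eta)$ with $\bar v>0$ such that, for some piecewise continuous $m$,
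$$(m,\dot{\bar\eta})\in\mathcal C(\bar v,\bar\eta),\qquad\dot{\bar v}\le-\lambda\bar v+m^\top\big(\theta-h(\bar\eta)\big). \tag{9}$$

The next lemma adapts the infinite-time relaxation theorem of Ingalls, Sontag and Wang [12], and uses their backward construction. We include a proof because the state must move smoothly along level sets.

**Lemma 6 (Relaxation).** *For every relaxed $(\theta,\lambda)$-motion on $[0,T)$ and every continuous $\epsilon(t)>0$, there is a $(\theta,\lambda)$-motion on $[0,T)$ with*
$$\|(V(x(t)),\eta(t))-(\bar v(t),\bar\eta(t))\|\le\epsilon(t).$$
*It can be chosen of class $C^1$, with $x(t)\ne0$ and $\dot x$ locally Lipschitz.*

*Proof.* The flow of $\nabla V/\|\nabla V\|^2$ gives a diffeomorphism $X:(0,\infty)\times S_1\to\mathbb R^n\setminus\{0\}$ with $V(X(v,\xi))=v$. Since $n\ge2$, the compact manifold $S_1$ is connected. For $y=(v,\eta)$, define
$$F(y,\xi,s)=\Big(-\lambda v+\phi(X(v,\xi))^\top(\theta-h(\eta))-s,\ \ G(X(v,\xi),\eta)\Big).$$
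This is locally Lipschitz in $y$, uniformly in $(\xi,s)$. For smooth $\xi(t)\in S_1$ and $s(t)\ge0$, a solution of $\dot y=F$ gives a motion $x=X(v,\xi)$ with the stated regularity. By (9), the curve $\bar y=(\bar v,\bar\eta)$ satisfies $\dot{\bar y}\in\operatorname{conv}F(\bar y,S_1,\bar s)$ for a piecewise continuous $\bar s\ge0$.

Partition $[0,T)$ into compact intervals $I_j=[t_j,t_{j+1}]$, $j\geq0$, with no breakpoint in their interiors. Choose $\epsilon_j>0$ below the minima of $\epsilon$ and $\bar v$ on $I_j$. Let $L_j$ be a Lipschitz constant of $F$ in $y$ on the $\epsilon_j$-neighborhood of $\bar y(I_j)$. Set
$$d_0=\epsilon_0,\qquad d_{j+1}=\min\{\epsilon_{j+1},\ \tfrac14d_je^{-L_j|I_j|}\}.$$

We choose smooth $\xi$ and $s\geq0$ such that
$$\Big\|\int_t^{t_{j+1}}\big(F(\bar y,\xi,s)-\dot{\bar y}\big)\Big\|\le d_{j+1}\qquad\text{for all }t\in I_j .$$
To do so, cut $I_j$ into short pieces. On each piece, write the initial value of $\dot{\bar y}$ as a finite convex combination, and let $\xi$ dwell at the corresponding points for the corresponding fractions of time. With $s=\bar s$, the integral tends to zero with the mesh, by uniform continuity. Next join these points by smooth paths during a set of times of small measure, and approximate $\bar s$ in $\mathcal L_1$. Taking $\xi$ equal to one fixed point and $s=0$ near every $t_j$ makes the pieces join smoothly.

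By Gronwall's inequality, a solution within $d_{j+1}$ of $\bar y$ at time $t_{j+1}$ extends backward over $I_j$ and stays within $2d_{j+1}e^{L_j|I_j|}\le d_j/2$ of $\bar y$. Thus the solution with $y_k(t_k)=\bar y(t_k)$ stays within $d_j$ of $\bar y$ on every $I_j$ with $j<k$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to the required solution. ∎

Taking $\epsilon(t)=e^{-t}$ gives the following consequence.

**(R)** *If a memoryless law is controller-independent at rate $\lambda$, then every relaxed motion of that rate is bounded, and $\bar v\to0$ when $T=\infty$.*

### 5.3. Proof of Theorem 2

Let $\lambda$ be the rate.

**Step 1: The estimate cannot stall.** We claim that
$$(m,0)\in\mathcal C(v,a)\quad\Longrightarrow\quad m=0. \tag{10}$$
Otherwise take $\theta=a+\lambda v\,m/\|m\|^2$. The constant curve $(v,a)$ is then a relaxed motion, contradicting (R).

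**Step 2: An affine family of averages.** By two-sidedness and separation, the origin is interior to $P_v:=\operatorname{conv}\phi(S_v)$. Choose a simplex in $P_v$ containing a ball $\{\|m\|\le\delta\}$. Write each vertex as a finite convex combination of values $\phi(x)$, $x\in S_v$, and form the same combinations of the values $g(x,a)$. Barycentric coordinates then give a vector $b(a)$ and a matrix $M(a)$, both locally Lipschitz, such that
$$\big(m,\ b(a)+M(a)m\big)\in\mathcal C(v,a)\qquad\text{for }\|m\|\le\delta. \tag{11}$$

**Step 3: The offset $b$ vanishes.** Fix $\theta$ and put
$$R=\frac{\lambda v}{\delta},\qquad m(a)=\frac{\delta(\theta-a)}{\max\{R,\|\theta-a\|\}},\qquad Y(a)=b(a)+M(a)m(a).$$
Let $\varphi_t$ be the flow of $Y$, and let $U$ be the open ball of radius $R$ about $\theta$.

Outside $U$ we have $m(a)^\top(\theta-a)\ge\lambda v$. A maximal forward orbit avoiding $U$ would therefore be a relaxed motion with $\bar v\equiv v$. By (R) it would be bounded, hence defined for all time, and then $\bar v\equiv v$ contradicts (R). So every forward orbit meets $U$ at a positive time.

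Cover $\overline U$ by finitely many compact neighborhoods $N_i$ with $\varphi_{t_i}(N_i)\subset U$ and $t_i>0$. Every orbit starting in $\overline U$ then remains forever in the compact set $K=\bigcup_i\varphi_{[0,t_i]}(N_i)$.

Let $\Sigma$ be a sphere centered at $\theta$ that strictly encloses $K$. No point of $\Sigma$ is stationary or periodic. By compactness, $\varphi_T(\Sigma)\subset K$ for some $T>0$. Hence neither of the homotopies
$$\frac{\varphi_t(a)-a}{t}\quad(0\le t\le T),\qquad \frac{\tau(\varphi_T(a)-\theta)-(a-\theta)}{T}\quad(0\le\tau\le1)$$
vanishes on $\Sigma$, where the first equals $Y(a)$ at $t=0$. It follows that $Y$ has Brouwer degree $(-1)^p$ on the enclosed ball, so $Y(a_0)=0$ for some $a_0$.

By (10) and (11), $m(a_0)=0$. Thus $a_0=\theta$ and $b(\theta)=0$. Since $\theta$ was arbitrary, $b\equiv0$.

**Step 4: Linearity.** Now (10) and (11) show that $M(a)$ is invertible. Fix $x\in S_v$, let $z=M(a)^{-1}g(x,a)$, and choose $\tau>0$ with $\tau\|z\|\le\delta$. The set $\mathcal C(v,a)$ contains both $(\phi(x),g(x,a))$ and $(-\tau z,-\tau g(x,a))$. It therefore contains
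$$\Big(\tfrac{\tau}{1+\tau}(\phi(x)-z),\ 0\Big).$$
By (10), $z=\phi(x)$. ∎

In particular, at every two-sided level,
$$\mathcal C(v,a)=\{(m,M(v,a)m):m\in P_v\}\ni(0,0). \tag{12}$$

### 5.4. Proof of Theorem 3

**Step 1: Choice of levels.** Choose $r_j>vd$ decreasing to $vd$. By the definition of $vd$, there are nonzero points $z_j\to0$ such that $v_j=V(z_j)<1$ decreases strictly and $\phi_j=\phi(z_j)$ satisfies
$$v_j^{1/r_j-1}\|\phi_j\|\ge2^j. \tag{13}$$
Passing to a subsequence and renumbering preserves (13). We may therefore assume that $e^\top\phi_j\ge\frac34\|\phi_j\|$ for a fixed unit vector $e$.

Fix $\ell>0$ and let $a_0=\theta-4\ell e$. Whenever $\|a-a_0\|\le\ell$,
$$\phi_j^\top(\theta-a)\ge2\ell\|\phi_j\|. \tag{14}$$
Let $C>0$ bound $\|g(x,a)\|$ for $V(x)\le1$ and $\|a-\theta\|\le6\ell$. Define
$$s_j=\frac{\lambda v_j}{2\ell\|\phi_j\|},\qquad T_j=\frac{2^{-j}\ell}{Cs_j}.$$
By (13), $s_j\to0$ and
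$$T_j\,v_j^{1/r_j}\ge\frac{2\ell^2}{C\lambda}. \tag{15}$$
Choose $j_0\ge1$ such that $s_j\le1$ for $j\ge j_0$ and all levels up to $v_{j_0}$ are two-sided.

**Step 2: A slow motion.** Start at $(\bar v,\bar a)=(v_{j_0},a_0)$ and alternate two phases for $j\ge j_0$.

- For time $T_j$, hold $\bar v=v_j$, with $m=s_j\phi_j$ and $\dot{\bar a}=s_jg(z_j,\bar a)$.
- Then set $m=0$, $\dot{\bar a}=0$ and $\dot{\bar v}=-\lambda\bar v$ until $\bar v=v_{j+1}$.

Both phases satisfy the inclusion in (9), by (12) and convexity. The $j$th holding phase moves $\bar a$ by at most $2^{-j}\ell$. Thus $\|\bar a-a_0\|\le\ell$ throughout, and (14) gives $m^\top(\theta-\bar a)\ge\lambda v_j$ during that phase. This defines a relaxed motion on $[0,\infty)$.

If $r>vd$, then $r_j\le r$ for large $j$. By (15),
$$\int_0^\infty\bar v^{1/r}\,dt\ge\sum_{j\ge j_0}T_jv_j^{1/r}=\infty .$$
Apply Lemma 6 with $\epsilon=\min\{\ell,\bar v/2\}$. The resulting motion has $\bar v/2\le V(x)\le3\bar v/2$ and $\|\hat\theta-\theta\|\le6\ell$. All the required integrals diverge. For small $\ell$ and large $j_0$, the motion stays in the prescribed neighborhood.

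**Step 3: Realization by feedback.** The $C^1$ curve $\gamma=(x,\hat\theta)$ is injective, since a self-intersection would give a periodic motion with $x\not\to0$. Its derivative never vanishes, since that would give a constant motion with $x\ne0$. Because $x\to0$, it is a proper map into $N=(\mathbb R^n\setminus\{0\})\times\mathbb R^p$. Hence its image is closed in $N$ and its inverse is locally Lipschitz.

The vector $w=\dot x-\Delta(x)^\top(\theta-\hat\theta)$ is therefore a locally Lipschitz function on that image, and $\nabla V^\top w\le-\lambda V$ there. Extend $w$ to a locally Lipschitz function on $N$, using local Lipschitz extensions and a partition of unity. Set
$$\kappa(x,a)=-\Delta(x)^\top a+w-\max\{0,\nabla V^\top w+\lambda V\}\frac{\nabla V}{\|\nabla V\|^2},$$
and $\kappa(0,a)=-\Delta(0)^\top a$. This feedback satisfies (3) everywhere and generates $\gamma$. ∎

### 5.5. Proof of Theorem 4

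Steps 1–4 prove part 1. Theorem 2 provides $M(v,a)$ at every level. Near any level we can choose $\xi_1,\dots,\xi_p$ such that the vectors $\phi(X(v,\xi_i))$ are independent. Solving for $M$ from these vectors shows that $H=M^{-1}$ is $C^1$ in $(v,a)$. Also, $P_v$ contains the ball about the origin of radius
$$\delta(v)=\min_{\|e\|=1}\max_{x\in S_v}e^\top\phi(x),$$
which is positive and continuous in $v$.

**Step 1: No closed cycles.** Call a piecewise $C^1$ curve $(v(s),a(s))$ with $v>0$, defined on a compact interval, *strict* if for some $\varepsilon>0$
$$v'\le(\theta-a)^\top H(v,a)a'-\varepsilon .$$
Traverse it with $s=\tau t$. For small $\tau>0$, the vector $m=\tau Ha'$ lies in $P_v$. By (12), we obtain a relaxed motion of rate $\tau\varepsilon/\max v$. A closed strict curve could be repeated forever, so (R) shows that none exists.

**Step 2: Path independence.** Fix $\theta$, $v_0$ and $a_0$. Along any sufficiently short polygonal path from $a_0$, solve
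$$v'=(\theta-a)^\top H(v,a)a',\qquad v(0)=v_0. \tag{16}$$
If the path is closed, then $v$ returns to $v_0$. Indeed, suppose it does not. After reversing the curve if necessary, $v$ ends above its starting value. This remains true if we subtract a small $\varepsilon$ from the right side of (16). Appending a segment with $a'=0$ and $v'=-\varepsilon$ then produces a closed strict curve.

For $a$ near $a_0$, let $W(a)$ be the final value of $v$ along the segment from $a_0$ to $a$. Applying the preceding conclusion to triangles shows that $W$ solves (16) along every segment near $a_0$. So $W$ is Lipschitz there, and
$$\partial_jW(a)=\sum_i(\theta-a)_iH_{ij}(W(a),a).$$
This identity shows that $W$ is $C^1$, and then that it is $C^2$.

**Step 3: The form of $H$.** Write $k=\theta-a_0$, and let $\partial_l$ denote the partial derivative in $a_l$. At $(v_0,a_0)$,
$$\partial_l\partial_jW=-H_{lj}+\sum_ik_i\,\partial_lH_{ij}+(k^\top\partial_vH)_j\,(k^\top H)_l .$$
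This expression is symmetric in $j$ and $l$ for every $k\in\mathbb R^p$. Its constant, linear and quadratic parts in $k$ are therefore separately symmetric. Since $(v_0,a_0)$ was arbitrary, we have everywhere
$$H=H^\top,\qquad\partial_lH_{ij}=\partial_jH_{il},\qquad k^\top\partial_vH\in\operatorname{span}\{k^\top H\}\ \text{ for all }k. \tag{17}$$

By the last relation, every nonzero row vector is a left eigenvector of $(\partial_vH)H^{-1}$. This matrix is thus a multiple of the identity. Integrating in $v$ gives
$$H(v,a)=\sigma(v,a)H(1,a),\qquad\sigma>0,$$
and $\sigma$ is $C^1$ because $H$ is.

The middle relation in (17), applied at the levels $v$ and $1$, now gives
$$(\partial_l\sigma)H_{ij}(1,a)=(\partial_j\sigma)H_{il}(1,a).$$
So $\nabla_a\sigma$ is parallel to every row of an invertible matrix. Since $p\ge2$, it vanishes.

By (17) and the Poincaré lemma, $H(1,\cdot)$ is the Jacobian of a vector field. As this Jacobian is symmetric, the field is a gradient. Hence $H(1,\cdot)=\nabla^2\Psi$, and (6) holds with $\psi=1/\sigma$.

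**Step 4: Convexity.** We use the identity
$$\nabla D_\theta(a)=-\nabla^2\Psi(a)(\theta-a). \tag{18}$$
Suppose $\nabla^2\Psi(\theta)$ has a negative eigenvalue. By Taylor's formula, $D_\theta(a_0)<0$ for some $a_0$. Choose $R>0$ such that $D_\theta>D_\theta(a_0)$ on the closed ball of radius $R$ about $\theta$. Starting from $a_0$, solve
$$\dot a=[\nabla^2\Psi(a)]^{-1}m,\qquad m=\delta(1)\frac{\theta-a}{\|\theta-a\|}.$$
By (18), $D_\theta$ decreases, so the solution never enters the ball. It is thus a relaxed motion of rate $\delta(1)R$ with $\bar v\equiv1$. By (R) it is bounded, hence global, and this contradicts (R). The Hessian is invertible and has no negative eigenvalue, so it is positive definite.

**Step 5: Sufficiency of (7).** This combines the Lyapunov functions of [1] and [3, 4]. Let
$$\Phi(v)=\int_0^v\psi,\qquad Q=\Phi(V(x))+D_\theta(\hat\theta).$$
Where $x\ne0$, equations (5), (6) and (18) give $\dot Q\le-\lambda V\psi(V)$. Where $x=0$, the absolutely continuous function $D_\theta(\hat\theta)$ has zero derivative almost everywhere.

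Integrate over each component of $\{s\in(0,t):x(s)\ne0\}$ and add the results. The term $\Phi(V)$ vanishes at all endpoints other than $0$ and $t$. Reading $V\psi(V)$ as zero at $V=0$, we obtain
$$Q(t)+\lambda\int_0^tV\psi(V)\,ds\le Q(0).$$
With (7), this gives the uniform bound and the integrability.

By (5), $\dot V\le C$ for some $C>0$ along the motion. If $V\ge c>0$ at arbitrarily late times, then $V\ge c/2$ on an interval of length $c/(2C)$ before each of them. This contradicts integrability, so $x\to0$.

**Step 6: Necessity of (7).** Let $g$ be uniformly controller-independent. It has the form (6) by part 1. Now put $\Phi(v)=\int_1^v\psi$. By (18), a $C^1$ curve on a compact interval is strict exactly when $\Phi(v)+D_\theta(a)$ has negative derivative. By Step 1, Lemma 6 and uniformity, all strict curves from a given point stay in one bounded set. Note also that $D_\theta$ increases strictly along rays from $\theta$.

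Suppose $\Phi(\infty)<\infty$. Fix $a_0\ne\theta$ and choose $v_0$ with $\Phi(v_0)+\frac12D_\theta(a_0)>\Phi(\infty)$. Move $a$ straight from $a_0$ toward $\theta$, and define $v$ by
$$\Phi(v)=\Phi(v_0)+\tfrac12\big(D_\theta(a_0)-D_\theta(a)\big).$$
Then $v\to\infty$ before $a$ reaches $\theta$, and every compact initial piece of the curve is strict. This contradiction gives $\Phi(\infty)=\infty$.

Next fix any $v_0>0$, and let $a_1$ satisfy $D_\theta(a_1)<\Phi(v_0)-\Phi(0+)$. Move $a(s)$ straight from $\theta$ to $a_1$ as $s$ runs over $[0,1]$, and define $v$ by
$$\Phi(v)=\Phi(v_0)-D_\theta(a)-\varepsilon s .$$
For small $\varepsilon>0$, this is a strict curve from $(v_0,\theta)$. Hence the set $\{D_\theta<\Phi(v_0)-\Phi(0+)\}$ is bounded. It follows that $\Phi(0+)>-\infty$. Letting $v_0\to\infty$ shows that all sublevel sets of $D_\theta$ are bounded. ∎

### 5.6. Proof of Theorem 5

**Step 1: A linear estimate.** Let $A\in\mathbb R^{q\times q}$ with $\|A\|\le C$, and let $T\ge1$. There is a linear operator $\mathcal K$ on continuous functions on $[0,T]$ such that $y=\mathcal Kf$ solves $\dot y=Ay+f$ and
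$$\|\mathcal Kf\|_\infty\le C'T^q\|f\|_\infty, \tag{19}$$
where $C'$ depends only on $C$ and $q$.

To see this, put $A$ in triangular form by a unitary change of basis. Solve each scalar equation with zero value at time $0$ if its eigenvalue has nonpositive real part, and with zero value at time $T$ otherwise. Each scalar solution operator has norm at most $T$. Back substitution gives (19), and taking real parts gives a real solution.

**Step 2: An almost stationary state.** Put $r'=r/(2q)>vd$. Choose $z_j\to0$ such that, with $v_j=V(z_j)$ and $\phi_j=\phi(z_j)$,
$$s_j:=\frac{\lambda v_j}{\|\phi_j\|}=o\big(v_j^{1/r'}\big),\qquad\frac{\phi_j}{\|\phi_j\|}\to e .$$
Let $\theta=h(\eta_*)+2e$. For large $j$ and all $\eta$ in a fixed neighborhood of $\eta_*$,
$$s_j\phi_j^\top(\theta-h(\eta))\ge\lambda v_j. \tag{20}$$

Since $\eta_*$ is a rest state, some finite convex combination over $S_{v_j}$ annihilates both $\phi$ and $G(\cdot,\eta_*)$. Let $b_j(\eta)$ be the same combination of $G(\cdot,\eta)$, and put $Y_j=(1-s_j)b_j+s_jG(z_j,\cdot)$. For large $j$ we have $(s_j\phi_j,Y_j(\eta))\in\mathcal C(v_j,\eta)$. Taylor's formula gives
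$$Y_j(\eta_*+y)=f_j+A_jy+R_j(y),\qquad\|f_j\|\le Cs_j,\quad\|A_j\|\le C .$$
Here $R_j(0)=0$, and $R_j$ has Lipschitz constant at most $C\varrho$ on $\{\|y\|\le\varrho\}$ for small $\varrho$. The constant $C$ does not depend on $j$.

**Step 3: A long stay.** Set $T_j=\beta_js_j^{-1/(2q)}$, where $\beta_j\to0$ so slowly that
$$T_jv_j^{1/r}=\beta_j\big(v_j^{1/r'}/s_j\big)^{1/(2q)}\to\infty .$$
Let $\varrho_j=2CC'T_j^qs_j$, which tends to zero. Consider the map $y\mapsto\mathcal K(f_j+R_j(y))$ for $A=A_j$ and $T=T_j$.

By (19), it sends $0$ to a function of norm at most $\varrho_j/2$. On the ball $\|y\|_\infty\le\varrho_j$, its Lipschitz constant is at most $2(CC')^2\beta_j^{2q}\to0$. For large $j$ it therefore has a fixed point $y_j$ in that ball.

By (20), $(v_j,\eta_*+y_j)$ is a relaxed motion on $[0,T_j)$. Lemma 6 with $\epsilon=v_j/2$ gives the required motions. ∎

## 6. Examples

**Example 1 (Finite vanishing degree).** Suppose $\Delta(0)$ has rank $p$, with smallest singular value $\sigma_0>0$. For a unit vector $e$, put $y=\Delta(0)^\top e$. At a maximizer $x$ of $y^\top x$ on $\{V\le v\}$, the gradient $\nabla V(x)$ is a positive multiple of $y$. Hence
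$$e^\top\phi(x)\ge\big(\sigma_0-\|\Delta(x)-\Delta(0)\|\big)\|\nabla V(x)\| .$$
All small levels are thus two-sided. Since $\|\nabla V(x)\|$ is comparable to $\|x\|$ near the origin, $vd=2$. No law covered by Theorem 3 guarantees integrability of any power of $\|x\|$ below the first.

Every larger finite value also occurs. For $V=\frac12\|x\|^2$ and $\Delta(x)=\|x\|^sI_n$ with $0<s<1$, all levels are two-sided and $vd=2/(1-s)$.

**Example 2 (A linear plant).** Let $V=\frac12\|x\|^2$ and $\Delta(x)^\top\theta=\sum_{i=1}^p\theta_iF_ix$, where $p\ge2$ and the matrices $F_i$ are symmetric, traceless and linearly independent. Every nonzero combination of them has a positive eigenvalue, so all levels are two-sided. Here $vd=\infty$, so the exponent is unrestricted, but Theorem 4 still determines the form of the law.

**Example 3 (Two-sidedness cannot be dropped).** Let $p=1$, $V=\frac12\|x\|^2$ and $\Delta(x)=\|x\|^{-1/2}x^\top$. Then $\phi=\|x\|^{3/2}\ge0$ and $vd=4$. For any $r\ge1$, consider the continuous law
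$$\dot{\hat\theta}=\phi(x)+V(x)^{1/r}.$$
The estimate is nondecreasing. If it is ever at least $\theta$, then $V$ decays exponentially from that time on. Otherwise $\phi$ and $V^{1/r}$ are integrable. The bound $\dot V\le(\theta-\hat\theta(0))\phi$ then shows that $V$ is bounded and convergent, and on an infinite horizon its limit must be zero. The law is therefore controller-independent and attains the exponent $r$, even when $r>vd$.

## 7. Conclusions and Future Directions

For fully actuated systems with two-sided uncertainty and a parameter-independent CLF, the range of exponents obtained in [1] cannot be extended beyond $vd$ by any locally bounded memoryless law that works with every admissible controller. With at least two parameters, a $C^1$ law that also works at every decay rate must be normalized mirror descent. To pass the barrier on these systems, a design must give up one of the requirements of Theorem 3. It could, for example, add internal states, allow unbounded updates, or exploit a particular controller.

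We have not determined the best exponent attainable with $q$ internal states. It also remains open how the classification changes for parameter-dependent CLFs, or for laws tailored to one underactuated plant.
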